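# EXTENSION COMPLEXITY OF GROUP-CONSTRAINED FLOWS WITH FEW SOURCES: MATCHING EXPONENTS FOR GROUPS OF PRIME-POWER ORDER

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the convex hull of the nonnegative integer flows that have $s$ supply vertices and whose arc labels add up to a given element of a finite abelian group. For supplies $a_1,\dots,a_s$ and group exponent $\rho$, put $\Phi=\prod_i\min\{\rho,\sqrt{a_i}\}$. We give an extended formulation of size $\Phi$, up to a factor $2^{O(s\log 2s)}$ and a polynomial of absolute degree in graph size and group order. For every group of prime-power order and every supply vector, we give a network on which this size is necessary, up to factors of the same kind. In particular, no bound is fixed-parameter in the number of sources, which answers a question of Bhardwaj. For arbitrary abelian groups and fixed $s$, we obtain the weaker worst-case lower bound $\rho^{s/3-O(1)}$. As an application, assigning $n$ jobs to a fixed number $s$ of machines, with exact quotas and one budget on integer weights at most $n$, has worst-case extension complexity $n^{s/2+O(1)}$.

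## 1. Introduction

Bhardwaj [4] showed that integer flows with one finite-group constraint have polynomial-size extended formulations when the number $s$ of supply vertices is fixed. The degree of the polynomial grows with $s$, and [4, Section 8] asks whether it can be made absolute. We prove that it cannot. For groups of prime-power order, we determine the degree up to an additive constant.

Let $G=(V,E)$ be a directed multigraph with incidence matrix $D$, where the column of $(u,v)$ is $\mathbf e_v-\mathbf e_u$. Let $\Gamma$ be an abelian group of order $q\ge2$ and exponent $\rho$. Given labels $\gamma_e\in\Gamma$, a target $g\in\Gamma$, and balances $d\in\mathbb Z^V$ with sum zero, set

$$Q_{d,g}=\operatorname{conv}\Big\{y\in\mathbb Z_{\ge0}^E: Dy=d,\ \sum_e y_e\gamma_e=g\Big\}.$$

Vertices with negative balance are *sources*, and those with positive balance are *sinks*. There are $s\ge1$ sources, with supplies $a_1,\dots,a_s$, and $p$ sinks. The extension complexity $\operatorname{xc}$ counts inequalities only. Both main results are stated in terms of

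$$\Phi_\rho(a)=\prod_{i=1}^s\min\{\rho,\sqrt{a_i}\}.$$

Throughout, $C$ denotes a sufficiently large absolute constant.

**Theorem 1.** *Suppose $\Gamma$ has prime-power order. For all positive integers $a_1,\dots,a_s$, there is a $\Gamma$-labeled network with $O(s\rho^3)$ vertices and arcs, and with exactly these supplies, such that*

$$\operatorname{xc}(Q_{d,0})\ge(2s)^{-Cs}\rho^{-8}\,\Phi_\rho(a).$$

**Theorem 2.** *For every finite abelian group $\Gamma$ of order $q\geq 2$, every network, and every target,*

$$\operatorname{xc}(Q_{d,g})\le spq(|V|+1)|E|+(2s)^{Cs}q^Cp^2\,\Phi_\rho(a).$$

Take $\Gamma=\mathbb Z/q\mathbb Z$ with $q$ prime and $a_i=q^2$. For fixed $s$, Theorem 1 gives networks of size $O(q^3)$ whose hulls have extension complexity $\Omega_s(q^{s-8})$. Hence there is no bound $f(s)\operatorname{poly}(p,q,|V|,|E|)$, nor even a bound $f(s)(q|V||E|)^{o(s)}$. Theorem 2 shows that the exponent $s$ is correct. It also shows that the requested bound does hold for groups of bounded exponent, whatever their order. Table 1 summarizes the comparison.

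| Regime | Upper bound in [4] | Theorem 2 | Theorem 1 (prime-power order) |
|---|---|---|---|
| Arbitrary supplies | $p^{2s}q^{2s}\rho^s$ | $\rho^s$ | $\rho^s$ |
| Equal supplies, total $k\le s\rho^2$ | $k^s$ | $k^{s/2}$ | $k^{s/2}$ |

TABLE 1. Worst-case bounds, omitting functions of $s$ and polynomials of absolute degree in $q,|V|,|E|$. The earlier bounds are [4, Theorem 4 and Proposition 25].

Theorem 1 is informative when $\rho$ is large compared with $s$. The same proof also treats a fixed modulus, including parity.

**Theorem 3.** *Fix a prime power $\rho$ and $0<\varepsilon<1$. For all sufficiently large $s$, there is a $\mathbb Z/\rho\mathbb Z$-labeled network with $s$ sources, unit demands, and size $s^{O(1/\varepsilon)}$ such that $\operatorname{xc}(Q_{d,0})\ge\rho^{(1-\varepsilon)s}$.*

One consequence can be stated without groups. In a *budgeted assignment problem*, each of $n$ jobs has a set of options $(i,w)\in[s]\times\{0,\dots,n\}$, each consisting of a machine and a weight. A solution picks one option per job. It must give exactly $a_i$ jobs to machine $i$ and respect one upper bound on the total weight.

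**Corollary 4.** *Fix $s\ge2$. The largest extension complexity of the solution polytope of a budgeted assignment problem with $n$ jobs and $s$ machines is $\Omega_s(n^{s/2-4})$ and $O_s(n^{s/2+C})$.*

With costs given in unary, these problems reduce to exact-weight perfect matching. They can therefore be solved in randomized polynomial time, uniformly in $s$ [16].

For the lower bound, a Markov chain turns a random valid inequality into a random assignment, revealing one source at each step. Every rectangle of the slack matrix incurs a cost at each step. A step of cost well below $\min\{\rho,\sqrt{a_i}\}$ makes the rectangle insensitive to sparse changes of the labels. Two such steps already force it to cover too many entries of large slack. Because only two are needed, no constant factor is lost in the exponent.

For the upper bound, we impose the supplies only modulo a number $M=O(s^6\rho\log^3q)$, take the convex hull, and then add the supply equations as linear constraints. We prove that this recovers the integer hull exactly.

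Formulations for group-constrained circulations were developed by Conforti, Fiorini, Huynh, and Weltge [6], by Paat, Walsh, and Xu [18], and in [4]. From [4] we use the reduction to labeled transportation and the extraction of large multiples from the demands. Our network is a variant of the counting network there.

The closest lower bound is due to Jia, Svensson, and Yuan [12]. It gives $2^{\Omega(s)}$ for parity, which is compatible with a fixed-parameter upper bound. Our inequalities extend their labeling inequalities. Their proof follows that of Rothvoss [22], which builds on Razborov's rectangle argument [20]; see also [5, 9]. We take two ideas from Rothvoss: comparing three violations with many, and showing that certain triples pairwise share two elements. The product-measure term in Lemma 11 was suggested by an information inequality of Kaced, Romashchenko, and Vereshchagin [13], extended to rectangle covers by Romashchenko and Zimand [21]. The chain and its cost accounting appear to be new. Recent exponential bounds, valid also for semidefinite formulations, are given in [17, 19]. They do not address the dependence on a modulus.

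Relaxing equations to congruences goes back to Gomory [8] and to Bell and Shapiro [3]. Ligthart [15] proved that value functions of separable convex integer programs are convex on cosets of $M\mathbb Z^m$, for some $M$ depending on the matrix. Proposition 13 is a statement of this kind with a period nearly linear in $\rho$. Its zero-sum ingredient is a variant of the Erdős–Ginzburg–Ziv theorem [7], proved by the additive-basis method of [1, 14]. Ordering items randomly to narrow a dynamic program is a known device for knapsack [11].

**1.1. Notation and organization.** We write $\mathbb Z_\rho=\mathbb Z/\rho\mathbb Z$ and $\xi(S)=\sum_{j\in S}\xi_j$. Norms of functions are $L_2$ norms under the uniform probability measure. We use total unimodularity and linear programming duality as in [23]. Sections 2 and 3 prove the lower bounds, and Sections 4 and 5 prove the upper bound. Section 6 derives consequences, and Section 7 discusses what remains open.

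## 2. A chain from inequalities to assignments

In Sections 2 and 3, $\rho$ is a prime power and $t\in\mathbb Z_\rho$ is an element of prime order. Thus $t\xi\ne0$ if and only if $\xi$ is a unit of $\mathbb Z_\rho$.

### 2.1. The slack matrix

Let $s\ge2$ and $k=\sum_ia_i$. Join each source to each of $k$ unit-demand sinks by $\rho$ parallel arcs, one for each label in $\mathbb Z_\rho$. Let $T_\rho(a)$ be the hull with target $0$.

An *assignment* is a pair $(\sigma,y)$, where $\sigma:[k]\to[s]$ satisfies $|\sigma^{-1}(i)|=a_i$ and $y\in\mathbb Z_\rho^k$. It is *feasible* if $\sum_jy_j=0$. The vertices of $T_\rho(a)$ are the incidence vectors $(x_{ij\alpha})$ of the feasible assignments.

**Proposition 5.** *Partition $[s-1]$ into nonempty blocks $I_1,\dots,I_L$, and put*

$$n=400L,\qquad \frac1{\phi_l}=\rho^{-|I_l|}+\sum_{i\in I_l}a_i^{-1/2}.$$

*If $a_s\ge20n\sum_{i<s}a_i$, then*

$$\operatorname{xc}(T_\rho(a))\ge\frac{\phi_1\cdots\phi_L}{n^{8L}\rho k^3}.$$

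We keep this notation and hypothesis until the proposition is proved in Section 3.3.

A *potential* is a pair $(\zeta,\beta)\in\mathbb Z_\rho^s\times\mathbb Z_\rho^k$ with $\zeta_s=0$. It is *active* if $\sum_ia_i\zeta_i+\sum_j\beta_j=-t$. Define $\psi(0)=0$, $\psi(t)=2$, and $\psi(\alpha)=1$ otherwise. To an active potential associate the inequality

$$\sum_{i,j,\alpha}\psi(\alpha-\zeta_i-\beta_j)\,x_{ij\alpha}\ge2.\tag{1}$$

At a feasible assignment, the residuals $z_j=y_j-\zeta_{\sigma(j)}-\beta_j$ add up to $t$, and the slack is $\operatorname{sl}(z)=\sum_j\psi(z_j)-2$. If exactly one residual is nonzero, it equals $t$. If exactly two are nonzero, neither equals $t$. Hence, whenever $\sum_jz_j=t$,

$$\operatorname{sl}(z)=0\ \text{ if }|\operatorname{supp}z|\le2,\qquad 1\le\operatorname{sl}(z)\le2|\operatorname{supp}z|-2\ \text{ otherwise}.\tag{2}$$

In particular, (1) is valid. Let $\mathsf S$ be the resulting slack matrix. Pad it with zero rows and columns so that it is indexed by all potentials and all assignments. By the factorization theorem [25], its nonnegative rank is at most $\operatorname{xc}(T_\rho(a))$.

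### 2.2. Revealing the sources

A *state of level* $l\in\{0,\dots,L\}$ consists of:

- disjoint sets $S_i\subseteq[k]$ with $|S_i|=a_i$, for $i\in I_1\cup\dots\cup I_l$;
- values $\zeta_i\in\mathbb Z_\rho$, for $i\in I_{l+1}\cup\dots\cup I_L$;
- a vector $y\in\mathbb Z_\rho^k$.

States of level $0$ are potentials, with $y=\beta$. States of level $L$ are assignments, with the remaining sinks given to source $s$. For $z\in\mathbb Z_\rho^k$, the state $\omega+z$ is obtained from $\omega$ by adding $z$ to $y$.

Define a Markov chain $\omega_0,\dots,\omega_L$ as follows. The state $\omega_0$ is uniform. Let $\Omega_{l-1}$ be the set of sinks outside the sets of $\omega_{l-1}$. Step $l$ chooses the disjoint sets $S_i\subseteq\Omega_{l-1}$, $i\in I_l$, uniformly. It then adds $\sum_{i\in I_l}\zeta_i\mathbf 1_{S_i}$ to $y$ and discards these $\zeta_i$. Every $\omega_l$ is uniform on its level, and the law of the path is invariant under adding a common vector to all its states.

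Suppose $\sum_jz_j=t$. With probability $1/\rho$, the potential $\omega_0$ is active. In that case $\omega_L+z$ is feasible and has residual vector $z$. Therefore

$$\mathbb E\,\mathsf S(\omega_0,\omega_L+z)=\operatorname{sl}(z)/\rho.\tag{3}$$

### 2.3. Each step smooths the labels

Given $\xi\in\mathbb Z_\rho^k$, call a pair $\{j,j'\}$ *split* if $t\xi_j\ne t\xi_{j'}$. We first prove a Littlewood–Offord estimate; compare [10].

**Lemma 6.** *Fix $\Omega=\Omega_{l-1}$, and let $w$ be the fraction of pairs in $\Omega$ that are split. Let $P$ be the largest probability of a single value of $(\xi(S_i))_{i\in I_l}$. Then $wP\le6/\phi_l$.*

*Proof.* Assume $w>0$. Since $|\Omega|\ge2\sum_{i\in I_l}a_i$, we can generate the sets by choosing $a_i$ random pairs for each $i$, all disjoint, and taking one element of each pair by a fair coin. Let $Y_i$ count the split pairs belonging to $i$.

Given the pairs, the sums $\xi(S_i)$ are independent. The difference of $\xi$ on a split pair is a unit. For $Y_i\ge1$, Fourier inversion and Hölder's inequality therefore bound every point probability of $\xi(S_i)$ by

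$$\frac1\rho\sum_{h=0}^{\rho-1}\Big|\cos\frac{\pi h}\rho\Big|^{Y_i}\le\frac1\rho+\frac2\rho\int_0^\infty e^{-Y_i\pi^2h^2/(2\rho^2)}\,dh\le\frac1\rho+Y_i^{-1/2}.$$

For numbers in $[0,1]$, the difference of two products is at most the sum of the absolute differences of their factors. Thus

$$P\le\rho^{-|I_l|}+\sum_{i\in I_l}\mathbb E\min\{1,Y_i^{-1/2}\}.$$

Fix $i$, and write $a=a_i$ and $\mu=\mathbb EY_i=aw$. We claim that $\operatorname{Var}Y_i\le5\mu$. This is clear for $a=1$. For $a\ge2$, two specified pairs are both split with probability at most

$$w^2\frac{|\Omega|(|\Omega|-1)}{(|\Omega|-2)(|\Omega|-3)}\le w^2\frac{2a(2a-1)}{(2a-2)(2a-3)}.$$

Hence $\operatorname{Var}Y_i\le\mu+2\mu^2/(2a-3)\le5\mu$. Chebyshev's inequality gives $\Pr[Y_i\le\mu/2]\le\min\{1,20/\mu\}\le\sqrt{20/\mu}$. Consequently,

$$\mathbb E\min\{1,Y_i^{-1/2}\}\le(\sqrt2+\sqrt{20})/\sqrt\mu\le6/\sqrt{aw}.$$

Multiplying the bound on $P$ by $w$ finishes the proof. ∎

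Choose distinct sinks $j_1,\dots,j_{2n+1}$ uniformly, independently of the chain, and put $W=\{j_4,\dots,j_{2n+1}\}$. A *shift* is a random vector $c=t\sum_{r\ge4}c_r\mathbf e_{j_r}$, where the $c_r$ are fixed integers with sum zero.

For the rest of this section, condition on $j_1,j_2,j_3$. Let $(\omega,\omega')$ denote either $(\omega_{l-1},\omega_l)$ or $(\omega_l,\omega_{l-1})$. Each of these two states determines $\Omega_{l-1}$. For real functions $f$ of $\omega$ and $h$ of $\omega'$, neither depending on $j_4,\dots,j_{2n+1}$, write

$$\bar h(\omega)=\mathbb E[h(\omega')\mid\omega],\qquad \bar f(\omega')=\mathbb E[f(\omega)\mid\omega'].$$

**Lemma 7.** *For every shift $c$,*

$$\mathbb E\Big[\mathbf 1_{W\subseteq\Omega_{l-1}}\big(\bar h(\omega+c)-\bar h(\omega)\big)^2\Big]\le\frac{100n}{\phi_l}\|h\|^2.$$

*Proof.* Fix the sets and values that step $l$ leaves unchanged. This fixes $\Omega_{l-1}$. Put $\mathrm e(\alpha)=\exp(2\pi\mathrm i\alpha/\rho)$, and decompose functions on both levels according to the character $\mathrm e(\xi\cdot y)$.

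Conditional expectation from level $l$ to level $l-1$ sends $H(S)\,\mathrm e(\xi\cdot y)$ to

$$\mathrm e(\xi\cdot y)\ \mathbb E_S\Big[H(S)\,\mathrm e\Big(\sum_{i\in I_l}\zeta_i\xi(S_i)\Big)\Big].$$

By Parseval's identity in $\zeta$ and Cauchy–Schwarz, the squared norm of this function is

$$\sum_{\alpha\in\mathbb Z_\rho^{I_l}}\Big|\mathbb E_S\big[H(S)\mathbf 1_{(\xi(S_i))_i=\alpha}\big]\Big|^2\le P\|H\|^2,$$

with $P$ as in Lemma 6. Conditional expectation in the other direction is the adjoint, so it has the same norm on this component.

On the component of $\xi$, translation by $c$ minus the identity is multiplication by $\mathrm e(\xi\cdot c)-1$. This scalar has modulus at most $2$, and it vanishes unless some pair $\{j_4,j_r\}$ in $W$ is split. The probability that this happens and $W\subseteq\Omega_{l-1}$ is at most

$$2n\,w\,\frac{k(k-1)}{(k-3)(k-4)}\le4nw.$$

The expected squared norm of each component is thus multiplied by at most $16nwP\le96n/\phi_l$. Sum over $\xi$ and average over the fixed data. ∎

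### 2.4. Cheap steps

The error in Lemma 7 is measured by $L_2$ norms, which may be much larger than the mass of a rectangle. The next lemma converts it into a relative error. Put $\theta_l=\phi_l/n^8$. For nonnegative $f,h$, call the step *cheap* if

$$f(\omega)h(\omega')\le\theta_l\,\bar h(\omega)\bar f(\omega').\tag{4}$$

This condition is symmetric in the two directions.

**Lemma 8.** *Let $f,h\ge0$, let $m=\mathbb E[f(\omega)h(\omega')]$, and let $c$ be a shift. Let $\mathcal E$ be an event, determined by $\omega$ and the chosen sinks, on which $W\subseteq\Omega_{l-1}$. Then*

$$\mathbb E\big[\mathbf 1_{\mathcal E}\mathbf 1_{\rm cheap}\,f(\omega)h(\omega')\big]\le\mathbb E\big[\mathbf 1_{\mathcal E}\,f(\omega)\bar h(\omega+c)\big]+\frac m{n^3}.$$

*Proof.* For $r\in\mathbb Z$, set

$$f_r=f\,\mathbf 1\{2^r\bar h\le f<2^{r+1}\bar h\},\qquad h_r=h\,\mathbf 1\{2^rh\le\theta_l\bar f\}.$$

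Consider a transition of positive probability with $f(\omega)h(\omega')>0$. Then $\bar h(\omega)>0$, so $f_r(\omega)=f(\omega)$ for exactly one $r$. If the step is cheap, (4) gives $h_r(\omega')=h(\omega')$ for this $r$. The left side is therefore at most $\sum_r\mathbb E[\mathbf 1_{\mathcal E}f_r(\omega)\bar h_r(\omega)]$. By Lemma 7 and Cauchy–Schwarz, this is at most

$$\mathbb E\big[\mathbf 1_{\mathcal E}f(\omega)\bar h(\omega+c)\big]+10\sqrt{n/\phi_l}\,\sum_r\|f_r\|\|h_r\|.$$

The definitions and a geometric sum give

$$\sum_r2^{-r}\|f_r\|^2\le2\,\mathbb E[f\bar h]=2m,\qquad \sum_r2^r\|h_r\|^2\le2\theta_l\,\mathbb E[h\bar f]=2\theta_lm.$$

Hence $\sum_r\|f_r\|\|h_r\|\le2\sqrt{\theta_l}\,m$. The error is at most $20n^{-7/2}m$, which is at most $n^{-3}m$ because $n\ge400$. ∎

## 3. The lower bounds

Fix a rectangle contained in the support of $\mathsf S$. Let $v$ be the indicator of its potentials and $u$ the indicator of its assignments. Define

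$$v_l(\omega_l)=\mathbb E[v(\omega_0)\mid\omega_l],\qquad u_l(\omega_l)=\mathbb E[u(\omega_L)\mid\omega_l].$$

The Markov property and translation invariance give, for every $l$,

$$m(z):=\mathbb E[v(\omega_0)u(\omega_L+z)]=\mathbb E[v_l(\omega_l)u_l(\omega_l+z)].\tag{5}$$

By (2), $m(z)=0$ whenever $z$ has sum $t$ and at most two nonzero entries.

### 3.1. Stable triples

Let $J^+=\{j_1,j_3,\dots,j_{2n+1}\}$ and $J^-=\{j_2,j_4,\dots,j_{2n}\}$. Put $J=J^+\cup J^-$ and $Z=t(\mathbf 1_{J^+}-\mathbf 1_{J^-})$. A *triple* $T$ consists of two elements of $J^+$ and one of $J^-$. Let $z_T$ agree with $Z$ on $T$ and vanish elsewhere. Both $Z$ and $z_T$ have sum $t$. Given $J^+$ and $J^-$, the triple $T_0=\{j_1,j_2,j_3\}$ is uniform among all triples.

Call $T$ *stable* at a state $\omega$ of level $l$ if $u_l(\omega+z_T)>0$ and

$$v_l\big(\omega+t(\mathbf e_j-\mathbf e_{j'})\big)>0\quad\text{for all distinct }j,j'\in J\setminus T.$$

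**Lemma 9.** *For fixed $J^+,J^-$ and $\omega$, the fraction of triples that are stable is at most $12/n^2$.*

*Proof.* Suppose $T$ and $T'$ are stable and $T\setminus T'$ contains two elements $j,j'$. Choose the sign of $c=\pm t(\mathbf e_j-\mathbf e_{j'})$ so that $c_j=(z_T)_j$. Then $v_l(\omega+c)\,u_l(\omega+z_T)>0$, so $m(z_T-c)>0$ by (5). But $z_T-c$ has sum $t$ and at most two nonzero entries, a contradiction.

Thus any two stable triples share at least two elements, and there are at most $1+3(2n-2)\le6n$ of them. The number of triples is $n\binom{n+1}2\ge n^3/2$. ∎

### 3.2. The rectangle inequality

Put

$$\Theta=\frac{\theta_1\cdots\theta_L}{\max_l\theta_l},\qquad \delta=\frac{\mathbb Eu\,\mathbb Ev}{8k}+\frac{kn^2}\Theta.$$

Fix $j_1,j_2,j_3$. Write $z=z_{T_0}$, $m=m(z)$, and $\tilde u_l(\omega)=u_l(\omega+z)$. If $m>0$, let $\nu$ be the law of the chain conditioned on $v(\omega_0)u(\omega_L+z)=1$.

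Relative to the original chain, the $\nu$-density of $\omega_l$ is $v_l\tilde u_l/m$, and that of $(\omega_{l-1},\omega_l)$ is $v_{l-1}\tilde u_l/m$. The ratios $R_l=\tilde u_l(\omega_l)/v_l(\omega_l)$ are positive and finite $\nu$-almost surely. From now on, cheapness refers to the functions $v_{l-1}$ and $\tilde u_l$. Thus step $l$ is cheap exactly when $R_l/R_{l-1}\le\theta_l$.

**Lemma 10.** *If $m>\delta$, then at least two steps are cheap with $\nu$-probability at least $3/4$.*

*Proof.* Since $u$ and $v$ are indicators, $\mathbb E_\nu R_L\le\mathbb Eu/m$ and $\mathbb E_\nu R_0^{-1}\le\mathbb Ev/m$. By Cauchy–Schwarz,

$$\mathbb E_\nu\sqrt{R_L/R_0}\le\frac{\sqrt{\mathbb Eu\,\mathbb Ev}}m\le\sqrt{8k/m}.$$

Also, for each $l$,

$$\mathbb E_\nu\sqrt{R_{l-1}/R_l}\le\frac1m\,\mathbb E\Big[\sqrt{v_{l-1}\tilde u_{l-1}}\sqrt{v_l\tilde u_l}\Big]\le1.$$

By Markov's inequality, with probability at least $3/4$ we have both $R_L/R_0\le512k/m$ and $R_l/R_{l-1}\ge(8L)^{-2}$ for all $l$.

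Suppose at most one step is cheap on such a path. Multiplying the ratios gives $R_L/R_0\ge(8L)^{-2}\Theta$. Then $m\le2^{15}kL^2/\Theta\le kn^2/\Theta$, contrary to $m>\delta$. ∎

**Lemma 11.** *With expectations over the chosen sinks,*

$$\mathbb E\,m(z_{T_0})\le\frac1{8n}\,\mathbb E\,m(Z)+\delta.$$

*Proof.* First fix $j_1,j_2,j_3$ with $m>\delta$. Sample the path from $\nu$, and sample the other chosen sinks independently of it. We exclude three events.

(i) Fewer than two steps are cheap. This has probability at most $1/4$.

(ii) Some sink of $W$ is not assigned to source $s$. This has probability at most $2n\sum_{i<s}a_i/(k-3)\le1/8$.

(iii) There are a step $l$ and a shift $c=t(\mathbf e_{j_r}-\mathbf e_{j_{r'}})$, with distinct $r,r'\ge4$, such that step $l$ is cheap, $W\subseteq\Omega_{l-1}$, and $v_l(\omega_l+c)=0$.

To bound (iii), fix $l,r,r'$. Apply Lemma 8 with $\omega=\omega_l$, $f=\tilde u_l$, and $h=v_{l-1}$, so that $\bar h=v_l$. Let $\mathcal E$ consist of the last two conditions in (iii). The first term on the right side of the lemma vanishes, so the probability is at most $n^{-3}$. Hence (iii) has probability at most $4n^2L/n^3\le1/8$.

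With probability at least $1/2$, none of these events occurs. In that case, let $l'<l$ be cheap steps. We have $v_{l'}(\omega_{l'}+c)>0$ for every shift $c$ of the form in (iii). This positivity persists at later levels, because the translate of a possible transition is a possible transition. Also $\tilde u_{l-1}(\omega_{l-1})>0$. Therefore $T_0$ is stable at $\omega_{l-1}$.

Let $\mathcal E_l$ be the event that $T_0$ is stable at $\omega_{l-1}$ and $W\subseteq\Omega_{l-1}$. In terms of the original chain, we have shown

$$\frac m2\le\sum_{l=1}^L\mathbb E\big[\mathbf 1_{\mathcal E_l}\mathbf 1_{l\text{ cheap}}\,v_{l-1}(\omega_{l-1})\tilde u_l(\omega_l)\big].$$

Apply Lemma 8 to each term, now with $\omega=\omega_{l-1}$, $f=v_{l-1}$, $h=\tilde u_l$, and the shift $c=Z-z$. The errors total at most $Lm/n^3\le m/4$. It follows that

$$m\le\delta+4\sum_{l=0}^{L-1}\mathbb E\big[\mathbf 1_{T_0\text{ stable at }\omega_l}\,v_l(\omega_l)u_l(\omega_l+Z)\big].$$

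This inequality is trivial when $m\le\delta$, so it holds for all $j_1,j_2,j_3$.

Now average over these three sinks. Given $J^+,J^-$ and $\omega_l$, only the indicator depends on $T_0$. By Lemma 9 and (5), each summand averages to at most $(12/n^2)\,\mathbb E\,m(Z)$. Finally, $48L/n^2\le1/(8n)$. ∎

### 3.3. Summing over rectangles

*Proof of Proposition 5.* Write $\mathsf S$ as a sum of $X\le\operatorname{xc}(T_\rho(a))$ nonnegative rank-one matrices. All their entries are at most $2k$. In each term, scale one factor to have maximum $1$, and write both factors as nonnegative combinations of the indicators of their level sets. This expresses $\mathsf S$ as a nonnegative combination of rectangles contained in its support, with total weight at most $2kX$.

Sum Lemma 11 with these weights. By (2) and (3), the terms $\mathbb E\,m(z_{T_0})$ add up to at least $1/\rho$, and the terms $\mathbb E\,m(Z)$ to at most $4n/\rho$. The terms $\mathbb Eu\,\mathbb Ev$ add up to the average entry of $\mathsf S$, which is at most $2k/\rho$. Thus

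$$\frac1\rho\le\frac1{2\rho}+\frac1{4\rho}+\frac{2k^2n^2X}\Theta,$$

and $X\ge\Theta/(8\rho k^2n^2)$. Since $\max_l\phi_l\le k$, we have $\Theta\ge n^{-8(L-1)}\phi_1\cdots\phi_L/k$. The claimed bound follows. ∎

*Proof of Theorem 1.* Use labels in a cyclic subgroup of order $\rho$. Assume $a_s$ is the largest supply. Put $c_i=\min\{a_i,\rho^2\}$, $B=8000s^2$, and $I=\{i<s:c_i\ge B\}$. Note that $\Phi_\rho(a)=\prod_i\sqrt{c_i}$.

If $I$ is empty, the claimed bound is at most $1$. It then suffices to join each source to a private sink by two arcs of label $0$.

Otherwise, set $a_i'=\lfloor c_i/B\rfloor$ for $i\in I$ and $a_s'=c_s$. Take the network of $T_\rho(a')$ on the sources $I\cup\{s\}$. Send the unused supply of each source to a private sink along one arc of label $0$. These extra flows are forced, so the hull is affinely isomorphic to $T_\rho(a')$. There are $k\le2\rho^2$ sinks in the network of $T_\rho(a')$, which gives the size bound.

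Apply Proposition 5 with singleton blocks, so that $L=|I|$. Its hypothesis holds because $20n\sum_{i\in I}a_i'\le8000L^2c_s/B\le c_s$. The block $\{i\}$ has $\phi\ge\sqrt{a_i'}/2\ge\sqrt{c_i/(8B)}$. The other indices $i<s$ have $c_i<B$, and $\sqrt{c_s}\le\rho$. Therefore

$$\operatorname{xc}(T_\rho(a'))\ge\frac{\Phi_\rho(a)}{\rho\,(8B)^{s/2}(400s)^{8s}\cdot\rho\cdot8\rho^6}\ge(2s)^{-Cs}\rho^{-8}\Phi_\rho(a).\qquad∎$$

We record one case for later use. For $s\ge2$ and a prime power $\rho\ge100s$, the choice $a_i=\rho^2$ gives $I=[s-1]$. The resulting polytope $H_{s,\rho}=T_\rho(a')$ has $s$ sources and $k\le2\rho^2$ unit sinks, and

$$\operatorname{xc}(H_{s,\rho})\ge(2s)^{-Cs}\rho^{s-8}.\tag{6}$$

*Proof of Theorem 3.* Put $r=\lceil(16/\varepsilon)\log_\rho s\rceil$. Partition $[s-1]$ into $L=\lceil(s-1)/r\rceil$ blocks of size at most $r$. Take $a_i=r^2\rho^{2r}$ for $i<s$, and $a_s=8000s^2a_1$. Then $k=s^{O(1/\varepsilon)}$ and $\phi_l\ge\rho^{|I_l|}/2$. Proposition 5 gives

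$$\log_\rho\operatorname{xc}(T_\rho(a))\ge s-2-L\log_\rho(2n^8)-3\log_\rho k\ge(1-\varepsilon/2-o(1))s.\qquad∎$$

## 4. Supplies modulo a small period

From now on, $\Gamma$ is any abelian group of order $q\ge2$ and exponent $\rho$. Put

$$\lambda=\lceil\log_2q\rceil,\qquad N=2\rho\lambda^2,\qquad \eta=6\lambda N,\qquad M=5s^6\eta=60s^6\rho\lambda^3.$$

### 4.1. Zero-sum subsequences of a fixed length

We use Plünnecke's inequality [24] in the following form. If $A,B$ are nonempty finite subsets of an abelian group and $|A+B|\le K|A|$, then the $h$-fold sumset of $B$ has size at most $K^h|A|$.

**Lemma 12.** *Every sequence of $\eta$ elements of $\Gamma$ has a subsequence of length exactly $N$ with sum zero.*

*Proof.* We remove terms in rounds. A round starts with the trivial subgroup. While two remaining terms have a difference outside the current subgroup, remove them as a pair and adjoin their difference to the subgroup.

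A round removes at most $\lambda$ pairs. At its end, the remaining terms lie in one coset of its subgroup. The subgroups of successive rounds therefore form a descending chain, which has at most $\lambda+1$ distinct members.

Put $r=2\rho\lambda$ and perform $(\lambda+1)r+1$ rounds. They remove at most $2(\lambda+1)N+2\lambda\le5\lambda N$ terms, so at least $N$ terms are never removed. Some $r+1$ consecutive rounds have the same subgroup $H$. All terms left after the first of these lie in one coset $\alpha+H$. The next $r$ rounds remove at most $r\lambda=N$ pairs.

Let $B_i$ be the set of subset sums of the differences in the $i$th of these $r$ rounds. Its $\rho$-fold sumset is $H$. Put $A_0=\{0\}$ and $A_i=A_{i-1}+B_i$. Plünnecke's inequality gives $|H|/|A_{i-1}|\le(|A_i|/|A_{i-1}|)^\rho$, or equivalently

$$\ln\frac{|H|}{|A_i|}\le\Big(1-\frac1\rho\Big)\ln\frac{|H|}{|A_{i-1}|}.$$

Hence $\ln(|H|/|A_r|)\le e^{-2\lambda}\ln q<1/q$, which forces $A_r=H$.

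Take the first term of each pair in these $r$ rounds, and add terms that were never removed until there are $N$. Their sum lies in $N\alpha+H=H$. Since $A_r=H$, switching terms within suitable pairs makes the sum zero. ∎

### 4.2. Exactness of the modular relaxation

A *labeled transportation instance* has supplies $a_i$, demands $b_j$, and a set of options $O_j\subseteq[s]\times\Gamma$ for each sink $j\in[p]$. Consider nonnegative arrays $(x_{ij\alpha})$ with $(i,\alpha)\in O_j$. Rows correspond to sources and columns to sinks.

Let $X$ be the set of integer arrays with row sums $a$, column sums $b$, and label $\sum x_{ij\alpha}\alpha=g$. Define $X_M$ in the same way, except that the row sums need only be congruent to $a$ modulo $M$.

**Proposition 13.** $\operatorname{conv}X=\{x\in\operatorname{conv}X_M: x\text{ has row sums }a\}$.

*Proof.* One inclusion is clear. For the other, let $\bar x=\sum_r\mu_rx^r$ have row sums $a$, where $x^r\in X_M$ and the $\mu_r>0$ add up to $1$. By separation, it suffices to find, for each cost vector $c$, a point of $X$ that costs at most $c(\bar x)$.

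*Moves.* Ignoring the group constraint, choose an integer array $x^*$ of minimum cost in the transportation polytope with margins $(a,b)$. Replace $c$ by optimal reduced costs. This changes the cost of all points with these margins by the same constant. Now $c\ge0$ and $c(x^*)=0$.

Split sink $j$ into $b_j$ tokens, and represent each integer array by a choice of one option per token. A *move* replaces the option of one token in $x^*$ by another. It has a nonnegative cost and a label change. It also has an arc, from the old source to the new one, in the complete digraph on $[s]$ with loops.

A *bundle* consists of $N$ moves on one arc, using distinct tokens, whose label changes add up to zero. By Lemma 12, any $\eta$ moves on one arc with distinct tokens contain a bundle.

Each $x^r$ arises from $x^*$ by a set of moves. Let $f^r_e$ count those on arc $e$, and let $\partial$ denote inflow minus outflow. Then $\partial f^r\in M\mathbb Z^s$ and $\sum_r\mu_r\partial f^r=0$.

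*Rounding.* On the nonloop arcs, $f^r/M$ is a fractional flow with integer balances. By total unimodularity and Carathéodory's theorem, it is a convex combination of at most $s^2$ nonnegative integer flows with the same balances. Let $F^r$ be one with the largest coefficient, extended by zero on loops. Then

$$\partial F^r=\partial f^r/M,\qquad f^r\ge(M/s^2)F^r=5s^4\eta F^r.\tag{7}$$

In particular, $\bar F=\sum_r\mu_rF^r$ is a circulation.

For $e\in\operatorname{supp}\bar F$, consider the cheapest move along $e$ of each token that has one. By (7), there are at least $3s^3\eta$ such tokens. *Reserve* the $3s^3\eta$ cheapest of these moves, and let $\kappa_e$ be the largest reserved cost.

Let $\ell_e$ be the least $\kappa$-length of a directed cycle through $e$ in $\operatorname{supp}\bar F$. Decomposing $\bar F$ into cycles, each with at most $s$ arcs, gives

$$\sum_e\bar F_e\ell_e\le s\sum_e\bar F_e\kappa_e.\tag{8}$$

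*Pruning.* Fix $r$. Call the weak components of $([s],\operatorname{supp}F^r)$ *clusters*. After contracting the clusters, $f^r$ is a circulation, by (7).

While the contracted graph has a directed cycle, possibly a loop, with at least $\eta$ moves on each arc, delete one bundle from each of its arcs. This preserves both the label and conservation in the contracted graph.

Let $h_e$ count the moves left on $e$. Every directed cycle of the contracted graph now has an arc with $h_e<\eta$. Hence $h$ decomposes into at most $s^2\eta$ unit cycles. It follows that $h_e\le s^2\eta$ and $\sum_eh_e\le s^3\eta$.

On an arc $e\in\operatorname{supp}F^r$, we deleted at least $5s^4\eta F_e^r-s^2\eta$ moves. At most $3s^3\eta$ of them cost less than $\kappa_e$. Pruning therefore saves at least

$$s^4\eta\sum_eF^r_e\kappa_e.\tag{9}$$

*Repair.* The vector $\partial h$ is divisible by $N$ and sums to zero on each cluster. Its positive entries total at most $s^3\eta$. It is therefore a sum of at most $s^3\eta/N$ vectors $N(\mathbf e_i-\mathbf e_{i'})$, with $i$ and $i'$ in a common cluster.

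For each such pair, take a simple $\kappa$-shortest directed path from $i$ to $i'$ in $\operatorname{supp}\bar F$. Its length is at most $\sum_eF_e^r\ell_e$. Indeed, the two ends are joined by an undirected path in $\operatorname{supp}F^r$, and each backward arc can be replaced by the rest of a shortest cycle through it.

Add one bundle on each arc of each of these paths, using reserved moves whose tokens are not currently moved. This is always possible. At a given source, at most $s^3\eta$ tokens are used by the retained moves, and at most $s^3\eta$ by the repair. At least $\eta$ reserved moves thus remain available on the arc in question.

The result has row sums $a$ and label $g$, so it lies in $X$. The repair costs at most $s^3\eta\sum_eF^r_e\ell_e$. By (8), the $\mu$-average of this quantity is at most the $\mu$-average of (9). Hence one of the resulting points costs at most $c(\bar x)$. ∎

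## 5. The formulation

We use the following reduction [4, Proposition 23]. For every flow instance with $s$ sources and $p$ sinks, there is a labeled transportation instance with the same supplies, demands, group, and target such that

$$\operatorname{xc}(Q_{d,g})\le\operatorname{xc}(\operatorname{conv}X)+spq(|V|+1)|E|.\tag{10}$$

Its option set $O_j$ contains $(i,\alpha)$ when some one-unit integer flow from source $i$ to sink $j$ has label $\alpha$.

The square roots in $\Phi_\rho(a)$ come from a standard sampling estimate.

**Lemma 14.** *Order $K$ tokens uniformly at random, of which $a\ge1$ are marked. Let $n(\tau)$ count the marked tokens among the first $\tau$. For $\Lambda>0$,*

$$\Pr\big[\max_\tau|n(\tau)-\tau a/K|\ge\Lambda\big]\le4a/\Lambda^2.$$

*Proof.* Put $Y_\tau=n(\tau)-\tau a/K$ and $h=\lfloor K/2\rfloor$. The fraction of marked tokens among those remaining is a martingale, so $Y_\tau/(K-\tau)$ is a martingale with mean zero. Also $\operatorname{Var}Y_h\le ha/K\le a/2$. The maximal inequality gives

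$$\Pr\big[\max_{\tau\le h}|Y_\tau|\ge\Lambda\big]\le\frac{K^2}{\Lambda^2}\cdot\frac{\operatorname{Var}Y_h}{(K-h)^2}\le\frac{2a}{\Lambda^2}.$$

Reversing the order covers the remaining values of $\tau$. ∎

*Proof of Theorem 2.* By (10) and Proposition 13, it suffices to give a small formulation of a polytope $P$ with $X\subseteq P\subseteq\operatorname{conv}X_M$. Adding the row-sum equations then yields $\operatorname{conv}X$. Call source $i$ *small* if $a_i\le\rho^2$, and *large* otherwise.

We first bound the demands, following [4, Lemma 27]. Put

$$U=M\rho,\qquad c_j=\max\{0,\lfloor b_j/U\rfloor-sq+1\},\qquad b_j'=b_j-Uc_j.$$

Then $1\le b_j'<Usq$, so $K=\sum_jb_j'<Uspq$.

A column has at most $sq$ entries. For $x\in X$, the numbers $\lfloor x_{ij\alpha}/U\rfloor$ in column $j$ therefore add up to at least $c_j$. Thus $x=Ux'+x''$, where $x'$ and $x''$ are nonnegative integer arrays with column sums $c$ and $b'$. Since $U>\rho^2$, the rows of $x'$ at small sources vanish.

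Call a choice of options for the $K$ residual tokens *admissible* if it has label $g$, row sum $a_i$ at each small source, and row sum congruent to $a_i$ modulo $M$ at each large source. The array $x''$ comes from an admissible choice.

For an ordering of the tokens, build an acyclic network with levels $\tau=0,\dots,K$. A node at level $\tau$ records:

- the accumulated label;
- the count modulo $M$ at each large source;
- the exact count at each small source $i$, restricted to lie within $3\sqrt{sa_i}$ of $\tau a_i/K$.

Each option of the next token gives an arc, provided its head is a node. The initial node is zero at level $0$. The final node records $g$ and the prescribed counts at level $K$. Every path between them gives an admissible choice.

A small source has at most $7\sqrt{sa_i}\le(M/\rho)\sqrt{a_i}$ possible counts per level. The number of arcs is therefore at most

$$Ksq^2(M/\rho)^s\,\Phi_\rho(a).\tag{11}$$

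By Lemma 14, a fixed admissible choice fails to be a path for a random ordering with probability at most $s\cdot4/(9s)<1/2$. There are at most $(sq)^K$ choices. Hence some family of $1+K\lceil\log_2(sq)\rceil$ orderings represents them all.

Identify the initial nodes of these networks, and likewise their final nodes. Let $P''$ be the projection of the resulting unit-flow polytope to arrays. Put

$$P=P''+U\{x'\ge0: x'\text{ has column sums }c\}.$$

We have shown that $X\subseteq P$. Conversely, $P''$ is the convex hull of the admissible arrays, and the set in braces is the convex hull of its integer points. An admissible array plus $U$ times such a point lies in $X_M$. Thus $P\subseteq\operatorname{conv}X_M$.

The inequality count is at most $spq$ plus (11) times the number of orderings. Here $K<60s^7\rho^2\lambda^3pq$ and $M/\rho=60s^6\lambda^3$. Finally, $\lambda^{3s}\le(3s)^{3s}e^\lambda\le(3s)^{3s}q^3$. The count is thus at most $(2s)^{Cs}q^Cp^2\Phi_\rho(a)$. ∎

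If every source is treated as large, one arbitrary ordering suffices. This gives an explicit formulation, with $\rho^s$ in place of $\Phi_\rho(a)$.

## 6. Consequences

### 6.1. Budgets and arbitrary exponents

*Proof of Corollary 4.* Discard machines with quota zero. For a prescribed total weight, the solutions form a flow hull over $\mathbb Z_{n^2+1}$ with $\Phi\le n^{s/2}$. Apply Theorem 2 and take the convex hull of the union over the permitted totals [2]. This proves the upper bound.

For the lower bound, let $\rho$ be the largest power of $2$ with $4\rho^2\le n$. Then $\rho>\sqrt n/4$, and we may assume $\rho\ge100s$. Regard the $k\le n/2$ sinks of $H_{s,\rho}$ as jobs, with weights in $\{0,\dots,\rho-1\}$. Add $n-k$ jobs with options $(s,0)$ and $(s,\rho)$, and raise the last quota by $n-k$. Set the budget to $k\rho$.

A choice for the first $k$ jobs extends to total weight exactly $k\rho$ if and only if its weight is divisible by $\rho$. Hence the face on which the budget is tight projects onto $H_{s,\rho}$. Apply (6). ∎

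**Corollary 15.** *Fix $s\ge2$. For every finite abelian group of sufficiently large exponent $\rho$, some network with $s$ sources and size $O(s\rho)$ has $\operatorname{xc}(Q_{d,0})=\Omega_s(\rho^{(s-8)/3})$.*

*Proof.* Let $\rho'$ be the largest power of $2$ with $2\rho'^3\le\rho$. Take the network of $H_{s,\rho'}$, and read its labels $0,\dots,\rho'-1$ in a cyclic subgroup of order $\rho$. Raise the last supply by one. Add a unit sink, joined to that source by arcs with labels $-j\rho'$ for $0\le j<k$.

Since $k\rho'\le\rho$, every integer label total lies strictly between $-\rho$ and $\rho$. It vanishes modulo $\rho$ only if it is zero. The new hull therefore projects onto $H_{s,\rho'}$, and (6) applies. ∎

### 6.2. Cographic integer hulls

An integer matrix $A$ of full column rank is *strictly $\Delta$-modular* if all its nonzero maximal minors are $\pm\Delta$. Write $P_I(A,b)$ for the integer hull of $\{x:Ax\le b\}$.

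Suppose that $A$ has $m$ rows, is strictly $\Delta$-modular, and has a cographic row matroid. By [4, Lemmas 31 and 32], there is a connected digraph with $m$ arcs whose incidence matrix satisfies $\ker D=\operatorname{col}A$. For integer $b$, the hull $P_I(A,b)$ is then affinely isomorphic to some $Q_{Db,g}$ over a group of order $\Delta$.

**Corollary 16.** *In this setting, suppose $\Delta\ge2$ and $Db$ has $s\ge1$ negative entries. Then*

$$\operatorname{xc}(P_I(A,b))\le(2s)^{Cs}\Delta^{s+C}m^C.$$

*For every $s\ge2$ and prime power $\Delta\ge100s$, there is such a system with $m\le2s\Delta^3$ and*

$$\operatorname{xc}(P_I(A,b))\ge(2s)^{-Cs}\Delta^{s-8}.$$

*Proof.* The upper bound is Theorem 2 with $\rho\le\Delta$.

For the lower bound, take the network of $H_{s,\Delta}$. The label map from $\ker D\cap\mathbb Z^E$ to $\mathbb Z_\Delta$ is onto, because there are parallel arcs with labels $0$ and $1$. Let the columns of $A$ be a lattice basis of its kernel.

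Then $A=A_0B$, where $A_0$ is a totally unimodular matrix of fundamental cycles and $|\det B|=\Delta$. Hence $A$ is strictly $\Delta$-modular with a cographic row matroid. Take $b$ to be a feasible integer flow of label $0$. The map $x\mapsto b-Ax$ identifies $P_I(A,b)$ with $H_{s,\Delta}$, and $Db$ has $s$ negative entries. Apply (6). ∎

### 6.3. Capacities

**Corollary 17.** *Suppose some arcs have integer capacities, and a set of $s\ge1$ vertices contains all sources and the heads of all capacitated arcs. Then the capacitated integer hull has extension complexity at most $(2s)^{Cs}\rho^s\big(q(|V|+|E|)\big)^C$.*

*Proof.* Replace an arc $e=(u,v)$ of capacity $c_e$ by a new vertex $w_e$ of balance $c_e$. Add an arc $(u,w_e)$ of label $\gamma_e$ and an arc $(v,w_e)$ of label $0$, and decrease $d_v$ by $c_e$. Sending $y_e$ and $c_e-y_e$ along the two new arcs gives an affine bijection between the integer flows.

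The new instance is uncapacitated and has at most $s$ sources, so Theorem 2 applies. If it has no source, use the circulation bound $q|V||E|$ of [4, Theorem 2]. ∎

## 7. Concluding remarks

For groups of prime-power order, each source contributes a factor $\min\{\rho,\sqrt{a_i}\}$ to the worst-case size of a formulation, up to a polynomial in $s$. The group order and the number of sinks contribute only polynomial factors of absolute degree.

The matching lower bound is proved only for these groups. It uses an element $t$ that is detected only by characters of full order, and a cyclic group has such a nonzero element only when its order is a prime power. For other exponents, Theorem 2 and Corollary 15 leave a gap between $\rho^{s/3}$ and $\rho^s$. We do not know the answer when $\rho$ is a product of two primes of similar size.

Our bounds also differ by a factor $2^{O(s\log 2s)}$, which matters when the group is fixed. For parity, the optimal dependence on $s$ lies between $2^{(1-o(1))s}$ and $s^{O(s)}$. Is it singly exponential? Finally, the lower bounds concern linear formulations only. In view of [17, 19], it is natural to ask whether semidefinite formulations also require size $\rho^{\Omega(s)}$.

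## References

[1] N. Alon, N. Linial, and R. Meshulam. Additive bases of vector spaces over prime fields. *Journal of Combinatorial Theory, Series A*, 57, 1991.

[2] E. Balas. Disjunctive programming. *Annals of Discrete Mathematics*, 5:3–51, 1979.

[3] D. E. Bell and J. F. Shapiro. A convergent duality theory for integer programming. *Operations Research*, 25, 1977.

[4] A. Bhardwaj. Small extended formulations for group-constrained flows and cographic integer hulls. Preprint, October 2026.

[5] A. Cevallos, S. Weltge, and R. Zenklusen. Lifting linear extension complexity bounds to the mixed-integer setting. In *Proceedings of SODA*, pages 788–807, 2018.

[6] M. Conforti, S. Fiorini, T. Huynh, and S. Weltge. Extended formulations for stable set polytopes of graphs without two disjoint odd cycles. *Mathematical Programming*, 192:547–566, 2022.

[7] P. Erdős, A. Ginzburg, and A. Ziv. Theorem in the additive number theory. *Bulletin of the Research Council of Israel*, 10F, 1961.

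[8] R. E. Gomory. Some polyhedra related to combinatorial problems. *Linear Algebra and its Applications*, 2:451–558, 1969.

[9] M. Göös, R. Jain, and T. Watson. Extension complexity of independent set polytopes. *SIAM Journal on Computing*, 47, 2018.

[10] J. R. Griggs. On the distribution of sums of residues. *Bulletin of the American Mathematical Society*, 28, 1993.

[11] Q. He and Z. Xu. Simple and faster algorithms for knapsack. In *Proceedings of SOSA*, 2024.

[12] X. Jia, O. Svensson, and W. Yuan. The exact bipartite matching polytope has exponential extension complexity. In *Proceedings of SODA*, pages 1635–1654, 2023.

[13] T. Kaced, A. Romashchenko, and N. Vereshchagin. Conditional information inequalities and combinatorial applications. *IEEE Transactions on Information Theory*, 64, 2018.

[14] V. F. Lev, M. E. Muzychuk, and R. Pinchasi. Additive bases in abelian groups. *International Journal of Number Theory*, 6, 2010.

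[15] K. Ligthart. Value functions of separable convex integer programs are periodically convex. arXiv:2606.30330, 2026.

[16] K. Mulmuley, U. V. Vazirani, and V. V. Vazirani. Matching is as easy as matrix inversion. *Combinatorica*, 7, 1987.

[17] OpenAI. Exponential PSD rank of positively shifted matching matrices. Preprint, October 2026.

[18] J. Paat, Z. Walsh, and L. Xu. Extended formulations for the integer hull of strictly Δ-modular cographic polyhedral cones. *Operations Research Letters*, 60:107235, 2025.

[19] N. Pelleriti and S. Pokutta. Exponential lower bounds for linear and semidefinite formulations and their approximations via bounded independence. arXiv:2612.35578, 2026.

[20] A. A. Razborov. On the distributional complexity of disjointness. *Theoretical Computer Science*, 106, 1992.

[21] A. Romashchenko and M. Zimand. On a conditional inequality in Kolmogorov complexity and its applications in communication complexity. arXiv:1905.00164, 2019.

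[22] T. Rothvoss. The matching polytope has exponential extension complexity. *Journal of the ACM*, 64, 2017.

[23] A. Schrijver. *Theory of Linear and Integer Programming*. Wiley, 1986.

[24] T. Tao and V. H. Vu. *Additive Combinatorics*. Cambridge University Press, 2006.

[25] M. Yannakakis. Expressing combinatorial optimization problems by linear programs. *Journal of Computer and System Sciences*, 43, 1991.
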